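\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{\Large\bf Representation analysis for differences of Moreau envelopes in two metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A difference of convex (DC) functions can be smoothed by replacing both components with Moreau envelopes, and Tang and Zhang allow each envelope its own metric. We ask which curvature bounds guarantee that a function $F$ is such a difference of envelopes, and we answer this for every open convex set of Hessians in every dimension. All functions with Hessian in the set are representable if and only if a single rule, a fixed multiple of $F$ plus a fixed quadratic, gives the first envelope for all of them. Otherwise a generic function of the class is representable on no open set. We deduce the exact curvature ranges for global and for local representability. They coincide only for proportional metrics, so in all other cases the analogue of Hartman's local-to-global theorem is false.

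\medskip
\noindent{\bf Keywords:} DC function; Moreau envelope; Variable metric; Hessian constraint; Laminate.
\end{abstract}

\section{Introduction}

This paper studies the smooth functions that arise when one regularizes the DC program
\begin{equation}\label{eq:dc}
\inf_{x\in\R^n}\ g(x)-f(x),
\end{equation}
in which $g$ and $f$ are proper, lower semicontinuous and convex. For $\lambda>0$ and a positive definite matrix $D$, the Moreau envelope of $g$ is
\[
g_{\lambda,D}(x)=\inf_{w\in\R^n}\Big\{g(w)+\frac1{2\lambda}(w-x)^TD(w-x)\Big\}.
\]

Regularizing the two components separately goes back to Ellaia and Hiriart-Urruty, see \cite{HU}. Themelis, Hermans and Patrinos \cite{THP} and Sun and Sun \cite{SS} based first-order methods on this idea, Moudafi \cite{Mou} used two different parameters, and Kabgani, Zamani and Ahookhosh \cite{KZA} recently treated envelopes of higher order. Tang and Zhang \cite{TZ} gave each component its own metric as well, and applied gradient methods to
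\begin{equation}\label{eq:dme}
\Phi_{\lambda,\mu}=g_{\lambda,D_1}-f_{\mu,D_2}.
\end{equation}

These works start from $(g,f)$ and derive properties of the regularized function. We go in the opposite direction. Fix $P=D_1/\lambda$ and $Q=D_2/\mu$, and let $\cD$ be the set of all functions \eqref{eq:dme} as $g$ and $f$ vary. Every $F\in\cD$ satisfies
\begin{equation}\label{eq:nec}
-Q\preceq\nabla^2F\preceq P\quad\text{almost everywhere.}
\end{equation}
\emph{Which bounds on the Hessian guarantee, conversely, that a function belongs to $\cD$?} The answer tells us which classes of smooth problems are contained in the model \eqref{eq:dme}.

For proportional metrics, which include the quadratic envelopes of \cite{HU,Mou,SS,THP}, condition \eqref{eq:nec} is itself sufficient. This follows at once from Moreau's description of envelopes \cite{Mor}, see also Hiriart-Urruty and Plazanet \cite{HP}: if $P=t(P+Q)$, then $t(F(x)+\frac12x^TQx)$ serves as the first envelope. In particular membership in $\cD$ is then a local property, just as being DC is a local property by the theorem of Hartman \cite{Har}. To our knowledge the question has not been considered for other pairs of metrics.

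One obstruction is classical. The Loewner order lacks the Riesz decomposition property, so even a quadratic function satisfying \eqref{eq:nec} may lie outside $\cD$. We show that the true obstruction is stronger, and we determine it exactly. Let $K$ be any open convex set of symmetric matrices. Theorem \ref{th:main} says that if every function with Hessian in $K$ belongs to $\cD$, then there are a number $t$ and a matrix $S$, independent of $F$, such that
\begin{equation}\label{eq:rule}
g_{\lambda,D_1}(x)=tF(x)+\tfrac12x^TSx,\qquad f_{\mu,D_2}(x)=(t-1)F(x)+\tfrac12x^TSx
\end{equation}
is a valid choice for all of them. No linearity, continuity or locality of the original choice of $(g,f)$ is assumed. Theorem \ref{th:generic} shows that when \eqref{eq:rule} fails, representability fails generically, and Theorem \ref{th:radii} gives the sharp global and local curvature ranges in closed form.

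Our tools come from the calculus of variations: laminates \cite{Mul}, the div--curl mechanism of Murat and Tartar \cite{Tar}, and the automatic convexity of homogeneous functions found by Kirchheim and Kristensen \cite{KK}. The results nearest in spirit are the non-inequality of Ornstein \cite{Orn}, for which laminate methods were developed in \cite{CFM,KK}, and the theorem of Preiss \cite{Pre} and McMullen \cite{McM} that a bounded function need not be the divergence of a Lipschitz field. Those results say that a certain constant is infinite. Here a splitting always exists after $P$ and $Q$ are enlarged, and the problem is to locate the exact threshold.

Section 2 fixes the notation and recalls four standard facts. Section 3 proves the theorems. Section 4 treats a planar example by direct computation, and Section 5 concludes.

\section{Some definitions and lemmas}

Let $\Sn$ be the space of real symmetric $n\times n$ matrices, with inner product $\ip{A}{X}=\operatorname{tr}(AX)$ and spectral norm $\|\cdot\|$. We write
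\[
A[\xi]=\xi^TA\xi,\qquad q_A(x)=\tfrac12A[x],\qquad [M,N]=\{X\in\Sn: M\preceq X\preceq N\}.
\]
A matrix is \emph{indefinite} if it has eigenvalues of both signs. The support function of a bounded set $C\subset\Sn$ is $\sigma_C(A)=\sup_{X\in C}\ip AX$. Throughout,
\[
P=D_1/\lambda,\qquad Q=D_2/\mu,\qquad C_1=[0,P],\qquad C_2=[-Q,0],\qquad \sigma_i=\sigma_{C_i}.
\]

\begin{definition}
For a compact convex set $C\subset\Sn$, let $\cH(C)$ be the set of functions on $\R^n$ with Lipschitz gradient whose Hessian lies in $C$ almost everywhere. For an open convex set $K\subset\Sn$, let $\cT(K)$ be the set of functions $q_X+\varphi$, with $X\in K$ and $\varphi\in C_c^\infty(\R^n)$, whose Hessian lies in $K$ everywhere.
\end{definition}

\begin{definition}
The set $\cD$ consists of the functions \eqref{eq:dme} with $g,f$ proper, lower semicontinuous and convex. No relation between their domains is imposed. A function is \emph{locally in} $\cD$ if every point has a neighbourhood on which it agrees with a member of $\cD$.
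\end{definition}

\begin{lemma}[Moreau \cite{Mor}; see also \cite{HP}]\label{lem:moreau}
A function $u:\R^n\to\R$ equals $g_{\lambda,D}$ for some proper lower semicontinuous convex $g$ if and only if $u$ and $q_{D/\lambda}-u$ are both convex, that is, $u\in\cH([0,D/\lambda])$.
\end{lemma}

This is Moreau's theorem for the inner product $x^TDy/\lambda$. It gives
\begin{equation}\label{eq:sum}
\cD=\cH(C_1)+\cH(C_2).
\end{equation}
Hence $\cD$ is invariant under translations, addition of affine functions, and the rescalings $F\mapsto s^2F(\cdot/s)$.

\begin{lemma}\label{lem:compact}
Let $u_k\in\cH(C)$. After subtracting affine functions and passing to a subsequence, there is $u\in\cH(C)$ such that $u_k\to u$ and $\nabla u_k\to\nabla u$ locally uniformly, and $\nabla^2u_k\to\nabla^2u$ weakly$^*$ in $L^\infty$. The sets $\cH(C)$ and $\cD$ are closed under locally uniform convergence. So is the set of functions that agree on a given ball with a member of $\cD$.
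\end{lemma}

\begin{proof}
Normalize $u_k(0)=0$ and $\nabla u_k(0)=0$, and apply the Arzel\`a--Ascoli theorem. The Hessian constraint passes to weak$^*$ limits because $C$ is closed and convex. For the closedness statements, normalize each summand in \eqref{eq:sum} in this way. Along the subsequence the remaining affine parts converge on a ball, hence everywhere.
\end{proof}

The next lemma is the usual construction of a simple laminate, compare \cite{Mul}.

\begin{lemma}\label{lem:lam}
Let $K\subset\Sn$ be open and convex, and let $O\subset\R^n$ be open and bounded. Let $X=pX_1+(1-p)X_2$, where $0<p<1$, $X_1,X_2\in K$, and $X_1-X_2=\delta\xi\xi^T$ with $\delta\in\R$ and $|\xi|=1$. Let $\chi$ be the indicator function of $(0,p)+\mathbb Z$, and put $\chi_k(x)=\chi(k\xi^Tx)$. Then there are $\varphi_k\in C_c^\infty(O)$ and disjoint open sets $O_k^1,O_k^2\subset O$ such that
\begin{itemize}
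\item[(i)] $X+\nabla^2\varphi_k\in K$ everywhere, and $X+\nabla^2\varphi_k=X_i$ on $O_k^i$;
\item[(ii)] $\chi_k=1$ on $O_k^1$, $\chi_k=0$ on $O_k^2$, and the measure of $O\setminus(O_k^1\cup O_k^2)$ tends to $0$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. Take $\zeta\in C_c^\infty(O)$ with $0\le\zeta\le1$ and $\zeta=1$ on an open set $O'$ with $|O\setminus O'|<\varepsilon$. Let $h$ be a smooth $1$-periodic function such that $h''$ is the mollification of $\chi-p$ at radius $\varepsilon$. For $\varphi_k(x)=\delta k^{-2}\zeta(x)h(k\xi^Tx)$ we have
\[
X+\nabla^2\varphi_k(x)=X+\zeta(x)h''(k\xi^Tx)(X_1-X_2)+E_k(x),
\]
where $E_k\to0$ uniformly and $E_k=0$ on $O'$. The sum of the first two terms lies on the segment from $X_2$ to $X_1$, so the whole expression lies in $K$ for large $k$. Let $O_k^1$ and $O_k^2$ consist of the points of $O'$ at which $k\xi^Tx$ has distance more than $\varepsilon$ from the jumps of $\chi$, and $\chi_k$ equals $1$ and $0$, respectively. The measure of the rest of $O$ has upper limit at most $\varepsilon+4\varepsilon|O|$. Now let $\varepsilon$ tend to $0$ sufficiently slowly with $k$.
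\end{proof}

\begin{lemma}\label{lem:null}
If $A\in\Sn$ is indefinite, the matrices $\xi\xi^T$ with $A[\xi]=0$ span the hyperplane $A^\perp$.
\end{lemma}

\begin{proof}
Suppose that $B[\xi]=0$ whenever $A[\xi]=0$. If $A[x]>0>A[y]$, the quadratic polynomial $s\mapsto A[x+sy]$ has two distinct real roots. Hence $s\mapsto B[x+sy]$ is a multiple of it, and $B[x]/A[x]=B[y]/A[y]$. This ratio is therefore constant, and $B\in\R A$.
\end{proof}

\section{Main result}

\subsection{Some properties of representable Hessian classes}

\noindent{\bf ASSUMPTION}

(A1) $\lambda,\mu>0$, and $D_1,D_2$ are symmetric positive definite.

(A2) $K\subset\Sn$ is nonempty, bounded, open and convex.

(A3) $\cT(K)\subset\cD$.

\medskip
All three assumptions are in force in this subsection. Applying (A3) and \eqref{eq:sum} to quadratic functions gives
\begin{equation}\label{eq:K}
K\subset C_1+C_2\subset[-Q,P],
\end{equation}
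so the boundedness in (A2) is no restriction.

We first encode (A3) in a function $H(A,X)$. Informally, it is the smallest upper bound on $\ip{A}{\nabla^2u}$ that can be forced on the first summand of $F=u+v$ by making $\nabla^2F$ oscillate around $X$. Call two pairs $(A_1,X_1),(A_2,X_2)\in\Sn\times K$ \emph{compatible} if there is a unit vector $\xi$ with
\[
X_1-X_2\in\R\,\xi\xi^T\qquad\text{and}\qquad A_1[\xi]=A_2[\xi].
\]

\begin{lemma}\label{lem:H}
There is a function $H:\Sn\times K\to\R$ with the following properties.
\begin{itemize}
\item[(a)] $H(sA,X)=sH(A,X)$ for $s\ge0$.
\item[(b)] $H(A,X)\le\sigma_1(A)$ and $H(-A,X)\le\sigma_2(A)-\ip AX$.
\item[(c)] For compatible pairs and $0<p<1$,
\[
H\big(pA_1+(1-p)A_2,\;pX_1+(1-p)X_2\big)\le pH(A_1,X_1)+(1-p)H(A_2,X_2).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\cA_0$ be the set of triples $(A,X,c)$ with $A\in\Sn$, $X\in K$ and
\[
c=\max\{\ip AY: Y\in C_1,\ X-Y\in C_2\}.
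\]
The feasible set is nonempty by \eqref{eq:K}. Let $\cA_{j+1}$ be the set of combinations
\begin{equation}\label{eq:comb}
(A,X,c)=p(A_1,X_1,c_1)+(1-p)(A_2,X_2,c_2),\qquad 0<p<1,
\end{equation}
of two triples of $\cA_j$ whose pairs $(A_i,X_i)$ are compatible. Every pair is compatible with itself, so $\cA_j\subset\cA_{j+1}$.

\smallskip
\emph{Claim.} Let $F\in\cT(K)$, let $O_1,\dots,O_r$ be disjoint bounded open sets, and let $(A^l,X^l,c^l)\in\cA_j$ be such that $\nabla^2F=X^l$ on $O_l$. Then some $u\in\cH(C_1)$ satisfies $\ip{A^l}{\nabla^2u}\le c^l$ almost everywhere on $O_l$, for all $l$.

\smallskip
For $j=0$, take the first summand of a decomposition of $F$ given by (A3) and \eqref{eq:sum}. Assume the claim for $j$, and let the triples belong to $\cA_{j+1}$. Write each of them as in \eqref{eq:comb}, and apply Lemma \ref{lem:lam} on the corresponding set $O_l$, with $\xi$ the vector from the definition of compatibility. Adding the $r$ perturbations to $F$ gives $F_k\in\cT(K)$. The induction hypothesis, applied to $F_k$ and the $2r$ new open sets, gives $u_k\in\cH(C_1)$. We may assume that $u_k\to u$ as in Lemma \ref{lem:compact}.

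Fix $l$ and drop it from the notation. Almost everywhere on $O_k^1\cup O_k^2$,
\begin{equation}\label{eq:osc}
\ip{A}{\nabla^2u_k}+(\chi_k-p)\ip{A_1-A_2}{\nabla^2u_k}\le c+(\chi_k-p)(c_1-c_2).
\end{equation}
Choose orthonormal coordinates with $\xi$ as first basis vector. Since $(A_1-A_2)[\xi]=0$, the second term on the left is a linear combination of the functions
\[
(\chi_k-p)\,\partial_a\partial_bu_k=\partial_a\big((\chi_k-p)\,\partial_bu_k\big),\qquad a\ge2 .
\]
They tend to $0$ as distributions, because $\chi_k-p\to0$ weakly$^*$ and $\partial_bu_k$ converges locally uniformly. All terms in \eqref{eq:osc} are uniformly bounded, and the measure of $O\setminus(O_k^1\cup O_k^2)$ tends to $0$. Testing against nonnegative functions in $C_c^\infty(O)$ gives $\ip A{\nabla^2u}\le c$ almost everywhere on $O$. The claim follows.

\smallskip
Apply the claim to $F=q_X$ and one ball. It shows that $c\ge-\sigma_1(-A)$ for every triple $(A,X,c)\in\bigcup_j\cA_j$. Thus
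\[
H(A,X)=\inf\Big\{c:(A,X,c)\in\bigcup\nolimits_j\cA_j\Big\}
\]
is finite, and $H(0,X)=0$. Each $\cA_j$ is invariant under $(A,X,c)\mapsto(sA,X,sc)$ for $s>0$, which gives (a). The definition of $\cA_0$ gives (b), and \eqref{eq:comb} gives (c).
\end{proof}

Property (c) is convexity in special directions only. The next lemma upgrades it. Part (i) is a simple case of the theorem of Kirchheim and Kristensen \cite{KK}, and we include a direct proof. Put
\[
\Omega=\{(A,\ip AX): A\text{ indefinite},\ X\in K\}\subset\Sn\times\R .
\]

\begin{lemma}\label{lem:phi}
Let $n\ge2$.
\begin{itemize}
\item[(i)] For each $X_0\in K$ there is $Y_0\in\Sn$ with $H(A,X_0)\ge\ip A{Y_0}$ for all $A\in\Sn$.
\item[(ii)] There is $\phi:\Omega\to\R$ such that $H(A,X)=\phi(A,\ip AX)$ whenever $A$ is indefinite and $X\in K$.
\item[(iii)] The function $\phi$ is convex on every segment contained in $\Omega$.
\end{itemize}
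\end{lemma}

\begin{proof}
(i) Write $h=H(\cdot,X_0)$. If $A-B$ is indefinite, then $(2A,X_0)$ and $(2B,X_0)$ are compatible, so $h(A+B)\le h(A)+h(B)$. Let $B_1+\dots+B_r=0$. Fix an indefinite $A_0$ and put $A_j=A_{j-1}+\varepsilon B_j$. For small $\varepsilon>0$ every $A_{j-1}-\varepsilon B_j$ is indefinite, so $h(A_j)\le h(A_{j-1})+\varepsilon h(B_j)$. Since $A_r=A_0$, summation gives $\sum_jh(B_j)\ge0$. Consequently
\[
\tilde h(B)=\inf\Big\{\sum\nolimits_jh(B_j):\sum\nolimits_jB_j=B\Big\},
\]
with the infimum taken over finite sums, satisfies $-h(-B)\le\tilde h(B)\le h(B)$. It is finite and sublinear, so it has a linear minorant.

(ii) Let $A[\xi]=0$, and let $X,X'\in K$ differ by a multiple of $\xi\xi^T$. For small $p>0$ we can write $X=pX'+(1-p)X''$ with $X''\in K$. The pairs $(A/p,X')$ and $(0,X'')$ are compatible, so $H(A,X)\le H(A,X')$. By symmetry equality holds. If $A$ is indefinite, Lemma \ref{lem:null} provides a basis of $A^\perp$ made of such matrices $\xi\xi^T$. Hence $H(A,\cdot)$ is locally constant on each set $\{X\in K:\ip AX=s\}$. These sets are convex, so it is constant on each.

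(iii) It suffices to prove convexity near a given point $(A,\ip AX)\in\Omega$. Choose a unit vector $\xi$ with $A[\xi]>0$, and let $L=K\cap(X+\R\xi\xi^T)$. In a small ball around the given point, every point has the form $(A',\ip{A'}{X'})$ with $A'$ indefinite, $A'[\xi]>0$ and $X'\in L$.

Let $z_1,z_2$ lie in this ball and let $0<\theta<1$. Write
\[
\theta z_1=(A_1,\ip{A_1}{X_1}),\qquad (1-\theta)z_2=(A_2,\ip{A_2}{X_2}),\qquad X_1,X_2\in L .
\]
Put $p_i=A_i[\xi]/(A_1+A_2)[\xi]$ and $\bar X=p_1X_1+p_2X_2$. The pairs $(A_i/p_i,X_i)$ are compatible, so
\[
H(A_1+A_2,\bar X)\le H(A_1,X_1)+H(A_2,X_2)=\theta\phi(z_1)+(1-\theta)\phi(z_2).
\]
If $X_1-X_2=\delta\xi\xi^T$, then
\[
\ip{A_1}{\bar X-X_1}+\ip{A_2}{\bar X-X_2}=\delta\big(p_1A_2[\xi]-p_2A_1[\xi]\big)=0 .
\]
Therefore $H(A_1+A_2,\bar X)=\phi(\theta z_1+(1-\theta)z_2)$, which completes the proof.
\end{proof}

Let $n\ge2$, fix $X_0\in K$, and take $Y_0$ from Lemma \ref{lem:phi}(i). For $A\ne0$ put $d(A)=\sigma_K(A)-\ip A{X_0}>0$ and
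\begin{equation}\label{eq:tau}
\tau_1(A)=\frac{\sigma_1(A)-\ip A{Y_0}}{d(A)},\qquad
\tau_2(A)=\frac{\sigma_2(A)-\ip A{X_0-Y_0}}{d(A)} .
\end{equation}
These functions are continuous and invariant under positive scaling. They are nonnegative by Lemmas \ref{lem:H}(b) and \ref{lem:phi}(i). The number $\tau_i(A)$ is the multiple of $K-X_0$ for which $C_i$ has room in the direction $A$.

\begin{lemma}\label{lem:key}
Let $A=\alpha ee^T$ and $B=\beta e'e'^T$, where $e,e'$ are unit vectors and $\alpha,\beta\in\{-1,1\}$. If $n\ge3$, or if $n=2$ and $\alpha=\beta$, then
\begin{equation}\label{eq:key}
\tau_1(A)+\tau_2(B)\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
We first prove \eqref{eq:key} for arbitrary $A,B\in\Sn$ such that
\begin{equation}\label{eq:ind}
aA-bB\ \text{ is indefinite whenever } a,b\ge0 \text{ and } a+b>0 .
\end{equation}
Scale so that $d(A)=d(B)=1$. Let $X_0+U$ and $X_0+V$ maximize $\ip A\cdot$ and $\ip B\cdot$ over $\overline K$. Then
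\[
\ip AV\le\ip AU=1,\qquad \ip BU\le\ip BV=1 .
\]
For $0<\kappa<1$, the matrices $X_1=X_0+\kappa U$ and $X_2=X_0+\kappa V$ belong to $K$. Put
\[
z_1=(A,\ip A{X_1}),\qquad z_2=(-B,-\ip B{X_2}).
\]
For $\theta\in[0,1]$, the affine function $X\mapsto\theta\ip A{X-X_1}-(1-\theta)\ip B{X-X_2}$ is nonnegative at $X_1$ and nonpositive at $X_2$, so it vanishes at a point of $K$. Together with \eqref{eq:ind}, this shows that $\theta z_1+(1-\theta)z_2\in\Omega$. Moreover $z_1+z_2=(A-B,\ip{A-B}{X_0})$. Lemmas \ref{lem:phi} and \ref{lem:H} now give
\begin{align*}
\ip{A-B}{Y_0}\le H(A-B,X_0)=2\phi\Big(\frac{z_1+z_2}2\Big)
&\le H(A,X_1)+H(-B,X_2)\\
&\le\sigma_1(A)+\sigma_2(B)-\ip B{X_0}-\kappa .
\end{align*}
This says that $\tau_1(A)+\tau_2(B)\ge\kappa$. Let $\kappa\to1$.

By continuity, it remains to approximate the rank-one pair in the statement by pairs satisfying \eqref{eq:ind}.

{\bf Case I.} Some unit vector $\eta$ is orthogonal to $e$ and $e'$. Put $E=\eta e^T+e\eta^T$ and use the pair $(A+\varepsilon E,B-\varepsilon E)$ with $\varepsilon>0$. The matrix $G=aA-bB+(a+b)\varepsilon E$ satisfies $G\eta=(a+b)\varepsilon e\ne0$ and $G[\eta]=0$. It is therefore indefinite.

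{\bf Case II.} There is no such $\eta$. Then $n=2$, the vectors $e,e'$ are independent, and $\alpha=\beta$ by hypothesis. Use the pair $(A-\varepsilon B,B-\varepsilon A)$. The matrix $(a+\varepsilon b)A-(b+\varepsilon a)B$ is indefinite because both coefficients in parentheses are positive.
\end{proof}

\subsection{Representation theorems and sharp curvature ranges}

\begin{theorem}\label{th:main}
Under {\rm(A1)} and {\rm(A2)}, the following statements are equivalent.
\begin{itemize}
\item[(i)] $\cT(K)\subset\cD$.
\item[(ii)] There are $t\in[0,1]$ and $S\in\Sn$ such that
\begin{equation}\label{eq:lmi}
0\preceq S+tX\preceq P\quad\text{and}\quad 0\preceq S-(1-t)X\preceq Q\qquad\text{for all }X\in K.
\end{equation}
\item[(iii)] $\cH(\overline K)\subset\cD$.
\end{itemize}
In that case \eqref{eq:rule} represents every $F\in\cH(\overline K)$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:moreau} shows that (ii) implies (iii) and the last assertion. Clearly (iii) implies (i). Assume (i). If $n=1$, then \eqref{eq:K} shows that $t=P/(P+Q)$ and $S=tQ$ satisfy \eqref{eq:lmi}. Let $n\ge2$.

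For $A=\pm ee^T$ with $|e|=1$, define the closed convex sets
\begin{align*}
G_1(A)&=\{(S,t)\in\Sn\times[0,1]:\ \ip AS+t\sigma_K(A)-\sigma_1(A)\le0\},\\
G_2(A)&=\{(S,t)\in\Sn\times[0,1]:\ -\ip AS+(1-t)\sigma_K(A)-\sigma_2(A)\le0\}.
\end{align*}
Condition \eqref{eq:lmi} reads $S+tK\subset C_1$ and $-S+(1-t)K\subset C_2$. A Loewner interval is the intersection of its supporting half-spaces with normals $\pm ee^T$. So we must show that all these sets have a common point. With $X_0,Y_0$ as in \eqref{eq:tau} and $t\in[0,1]$, substitution gives
\begin{equation}\label{eq:member}
\begin{aligned}
(Y_0-tX_0,t)\in G_1(A)&\iff t\le\tau_1(A),\\
(Y_0-tX_0,t)\in G_2(B)&\iff 1-t\le\tau_2(B).
\end{aligned}
\end{equation}

{\bf Case I: $n\ge3$.} Take any $X_0\in K$, and let $t=\min\{1,\inf_A\tau_1(A)\}$, the infimum being over all $A=\pm ee^T$. Lemma \ref{lem:key} and $\tau_i\ge0$ show that $t\in[0,1]$ and that $1-t\le\tau_2(B)$ for all $B=\pm e'e'^T$. By \eqref{eq:member}, $(Y_0-tX_0,t)$ is a common point.

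{\bf Case II: $n=2$.} For each sign let
\[
\Sigma_\pm=\bigcap_{|e|=1}G_1(\pm ee^T)\cap G_2(\pm ee^T).
\]
Three pairwise independent vectors $e$ already give a bounded intersection, so $\Sigma_\pm$ are compact. Apply the argument of Case I to each sign separately, with the same $X_0$ and $Y_0$. It gives points $(S_\pm,t_\pm)\in\Sigma_\pm$ with
\begin{equation}\label{eq:proj}
S_++t_+X_0=S_-+t_-X_0 .
\end{equation}
By compactness, such points exist for every $X_0\in\overline K$.

Suppose that $\Sigma_+\cap\Sigma_-=\emptyset$. By compactness again, finitely many of the sets $G_i(\pm ee^T)$ have empty intersection. The space $\mathbb S^2\times\R$ has dimension four, so by Helly's theorem at most five of them have empty intersection. Fix such a family, and say that $G_i(\pm ee^T)$ has type $(i,\pm)$. By \eqref{eq:K}, each of the points
\[
(Q,1),\qquad(0,1),\qquad(0,0),\qquad(P,0)
\]
lies in all the sets of three types, the omitted types being $(1,+)$, $(1,-)$, $(2,+)$ and $(2,-)$, respectively. Hence all four types occur in the family. As it has at most five members, some sign $\alpha$ occurs exactly twice, in a set $G_1(A)$ and in a set $G_2(B)$. The other members contain $\Sigma_{-\alpha}$, so
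\[
G_1(A)\cap G_2(B)\cap\Sigma_{-\alpha}=\emptyset .
\]

Let $\ell_1,\ell_2$ be the affine functions of $(S,t)$ that define $G_1(A)$ and $G_2(B)$. The compact convex set $(\ell_1,\ell_2)(\Sigma_{-\alpha})\subset\R^2$ misses the closed negative quadrant. By separation there is $\theta\in[0,1]$ such that $\ell=\theta\ell_1+(1-\theta)\ell_2$ is positive on $\Sigma_{-\alpha}$. On the other hand, $\ell\le0$ on $\Sigma_\alpha$. The linear part of $\ell$ is $\ip NS+ts$, where
\[
N=\theta A-(1-\theta)B,\qquad s=\theta\sigma_K(A)-(1-\theta)\sigma_K(B).
\]
We have $\ip NX\ge s$ at a maximizer of $\ip A\cdot$ over $\overline K$, and $\ip NX\le s$ at a maximizer of $\ip B\cdot$. Thus $s=\ip N{X_0}$ for some $X_0\in\overline K$, and $\ell(S,t)$ depends only on $S+tX_0$. By \eqref{eq:proj}, $\ell$ takes a common value on $\Sigma_+$ and $\Sigma_-$. This is a contradiction.
\end{proof}

\begin{remark}
(1) For two-sided bounds $M\prec N$, the theorem reduces the inclusion $\cH([M,N])\subset\cD$ to a semidefinite feasibility problem in $(S,t)$:
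\[
0\le t\le1,\qquad -tM\preceq S\preceq P-tN,\qquad (1-t)N\preceq S\preceq Q+(1-t)M .
\]

(2) Adding fixed quadratics translates $C_1$, $C_2$ and $K$. The theorem therefore also decides when $\cH(\overline K)\subset\cH([M_1,N_1])+\cH([M_2,N_2])$, for arbitrary $M_i\prec N_i$. This covers smooth components that are strongly or weakly convex.
\end{remark}

When \eqref{eq:lmi} has no solution, the functions outside $\cD$ are typical. We give $\cH(\overline K)$ the topology of locally uniform convergence, which is completely metrizable by Lemma \ref{lem:compact}.

\begin{theorem}\label{th:generic}
Assume {\rm(A1)} and {\rm(A2)}, and suppose that statement {\rm(ii)} of Theorem \ref{th:main} fails. Then the functions in $\cH(\overline K)$ that agree with a member of $\cD$ on some nonempty open set form a meagre subset of $\cH(\overline K)$.
\end{theorem}

\begin{proof}
For a ball $B$, let $\mathcal E_B$ be the set of $F\in\cH(\overline K)$ that agree on $B$ with a member of $\cD$. It is closed by Lemma \ref{lem:compact}. Countably many balls suffice, so we only need to show that the complement of $\mathcal E_B$ is dense. We may assume that $B$ is centred at $0$.

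Theorem \ref{th:main} gives $F_*=q_{X_*}+\varphi\in\cT(K)\setminus\cD$. Since $\cD$ is closed, there is a ball $B_*$, centred at $0$ and containing the support of $\varphi$, on which $F_*$ agrees with no member of $\cD$.

Let $F\in\cH(\overline K)$ be the function to be approximated. Replacing it by a mollification of $(1-\varepsilon)F+\varepsilon q_{X_*}$, we may assume that $F$ is smooth and that its Hessian lies in a compact convex subset of $K$ containing $X_*$. Put
\[
R(x)=F(x)-F(0)-\nabla F(0)^Tx-q_{X_*}(x).
\]
Take a smooth $\zeta:\R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. Let $\zeta_j(x)=\zeta(j^{-1}\log|x|)$ and $\zeta_j(0)=1$. For a constant $c$ independent of $j$,
\[
|R|\le c|x|^2,\qquad|\nabla R|\le c|x|,\qquad|\nabla\zeta_j|\le\frac c{j|x|},\qquad\|\nabla^2\zeta_j\|\le\frac c{j|x|^2}.
\]
Hence $F_j=F-\zeta_jR$ has Hessian $(1-\zeta_j)\nabla^2F+\zeta_jX_*+O(1/j)$, which lies in $K$ for large $j$. Also $F_j\to F$ uniformly, and $F_j-q_{X_*}$ is affine near $0$. For small $s>0$, the function $F_j+s^2\varphi(\cdot/s)$ therefore belongs to $\cH(\overline K)$. On $sB_*\subset B$ it equals $s^2F_*(\cdot/s)$ plus an affine function, so it is not in $\mathcal E_B$. These functions approximate $F$.
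\end{proof}

We now measure how much of the interval in \eqref{eq:nec} is available. Shrink it about its centre by setting
\[
K_r=\{X\in\Sn:\ -r(P+Q)\preceq2X-(P-Q)\preceq r(P+Q)\},\qquad0<r\le1,
\]
so that $K_1=[-Q,P]$. Let $p_-\le p_+$ be the smallest and largest eigenvalues of $(P+Q)^{-1}P$. They lie in $(0,1)$, and they are equal exactly when $D_1$ and $D_2$ are proportional. Put
\begin{equation}\label{eq:radii}
r_{\rm glob}=p_-+(1-p_+),\qquad r_{\rm loc}=\sqrt{p_-p_+}+\sqrt{(1-p_-)(1-p_+)} .
\end{equation}

\begin{theorem}\label{th:radii}
Assume {\rm(A1)} and let $0<r\le1$.
\begin{itemize}
\item[(i)] Every function in $\cH(K_r)$ belongs to $\cD$ if and only if $r\le r_{\rm glob}$.
\item[(ii)] Every quadratic function in $\cH(K_r)$ belongs to $\cD$ if and only if $r\le r_{\rm loc}$.
\item[(iii)] If $r<r_{\rm loc}$, every $C^2$ function in $\cH(K_r)$ is locally in $\cD$. This is false if $r>r_{\rm loc}$.
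\end{itemize}
\end{theorem}

\begin{proof}
After a linear change of variables, $P+Q=I$ and $P=\diag(p_1,\dots,p_n)$. Write $W=2X-(P-Q)$, so that $X\in K_r$ means $\|W\|\le r$.

(i) Apply Theorem \ref{th:main} to the interior of $K_r$. With $S'=2S+t(P-Q)-P$, condition \eqref{eq:lmi} becomes
\[
S'+tW\in[-P,P]\quad\text{and}\quad -S'+(1-t)W\in[-Q,Q]\qquad\text{whenever }\|W\|\le r .
\]
If $S'$ is a solution, then so is $-S'$, and by convexity so is $0$. For $S'=0$ the condition says that $tr\le p_-$ and $(1-t)r\le1-p_+$. Such a $t\in[0,1]$ exists exactly when $r\le r_{\rm glob}$.

(ii) By \eqref{eq:sum}, the function $q_X$ is in $\cD$, or locally in $\cD$, exactly when $X\in C_1+C_2$. This means that
\begin{equation}\label{eq:Z}
W=P^{1/2}Z_1P^{1/2}+Q^{1/2}Z_2Q^{1/2}\quad\text{for some }Z_1,Z_2\in\Sn\text{ with }\|Z_i\|\le1 .
\end{equation}
Write $p_i=\cos^2\theta_i$ with $0<\theta_i<\pi/2$, and let $\gamma=\max_{i,j}|\theta_i-\theta_j|$. Then $r_{\rm loc}=\cos\gamma$. Condition \eqref{eq:Z} implies $|W_{ij}|\le\cos(\theta_i-\theta_j)$. If $r>\cos\gamma$, this is violated by $W=r(e_ie_j^T+e_je_i^T)$, where $e_i,e_j$ are coordinate vectors with $|\theta_i-\theta_j|=\gamma$.

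Conversely, define $Z_{ij}=W_{ij}/\cos(\theta_i-\theta_j)$. Then $Z_1=Z_2=Z$ solves the equation in \eqref{eq:Z}. Subtract a common constant from the angles to obtain $\theta_i'\in[-\gamma/2,\gamma/2]$, and put $J=\diag(1/\cos\theta_i')$ and $T=\diag(\tan\theta_i')$. The addition formula for the cosine gives $JWJ=Z+TZT$. Hence
\[
\big(1-\tan^2(\gamma/2)\big)\|Z\|\le\frac{\|W\|}{\cos^2(\gamma/2)},\qquad\text{that is,}\qquad\|Z\|\le\frac{\|W\|}{\cos\gamma}.
\]
This proves (ii), and also the second assertion of (iii).

(iii) Let $r<r_{\rm loc}$, let $F\in\cH(K_r)$ be of class $C^2$, and fix $x_0$. For $X=\nabla^2F(x_0)$ we obtain $\|Z\|<1$, so $X=Y_1+Y_2$ with $Y_i$ in the interior of $C_i$. Write $F=q_{Y_1}+q_{Y_2}+a+R$, where $a$ is affine and $R$ is the second-order Taylor remainder at $x_0$. Let $\zeta\in C_c^\infty(\R^n)$ equal $1$ near $0$. The Hessian of $R_s(x)=\zeta((x-x_0)/s)R(x)$ tends to $0$ uniformly as $s\to0$. For small $s$, the function $(q_{Y_1}+a+R_s)+q_{Y_2}$ thus belongs to $\cD$, and it agrees with $F$ near $x_0$.
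\end{proof}

\begin{corollary}\label{cor:local}
Under {\rm(A1)}, the following statements are equivalent.
\begin{itemize}
\item[(i)] $D_1$ and $D_2$ are proportional.
\item[(ii)] $\cD=\cH([-Q,P])$.
\item[(iii)] Every $C^\infty$ function that is locally in $\cD$ belongs to $\cD$.
\end{itemize}
\end{corollary}

\begin{proof}
Statement (i) gives $r_{\rm glob}=1$, hence (ii). Statement (ii) implies (iii) because \eqref{eq:nec} is a local condition. If (i) fails, then $p_-<p_+$, and a termwise comparison in \eqref{eq:radii} gives $r_{\rm glob}<r_{\rm loc}$. Choose $r$ strictly between them. Theorems \ref{th:radii}(i) and \ref{th:main} give a function in $\cT(\operatorname{int}K_r)\setminus\cD$. It is smooth, and it is locally in $\cD$ by Theorem \ref{th:radii}(iii).
\end{proof}

\begin{remark}
(1) Suppose, as in \cite{TZ}, that the eigenvalues of $D_1$ and $D_2$ lie in $[1/m,m]$. The extreme eigenvalues $a\le b$ of $Q^{-1}P$ then satisfy $b/a\le m^4$, and
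\[
p_+-p_-=\frac{b-a}{1+a+b+ab}\le\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\le\frac{m^2-1}{m^2+1}.
\]
So $r_{\rm glob}\ge2/(1+m^2)$ for all $\lambda,\mu$. Equality holds for $\lambda=\mu$ and $D_1=D_2^{-1}=\diag(m,1/m)$.

(2) Theorem \ref{th:main} fails for convex sets without interior. Let $D_1,D_2$ be nonproportional, and consider the line segment from $-Q$ to $P$. Normalize $P+Q=I$. If $\nabla^2F$ lies on this segment, then $\nabla^2(F+q_Q)=\theta(x)I$, and the symmetry of third derivatives forces $\theta$ to be constant. So $F$ is a quadratic function in $\cD$. Yet \eqref{eq:lmi} cannot hold at both $-Q$ and $P$, since it would then hold on all of $[-Q,P]$.
\end{remark}

\section{Numerical example}

\begin{example}
Let $n=2$, $\lambda=\mu=1$, $D_1=\diag(2,\frac12)$ and $D_2=\diag(\frac12,2)$. Then
\[
p_-=\tfrac15,\qquad p_+=\tfrac45,\qquad r_{\rm glob}=0.4,\qquad r_{\rm loc}=0.8,
\]
and $K_r$ is the spectral norm ball of radius $5r/4$ about $\diag(\frac34,-\frac34)$. We confirm the value of $r_{\rm glob}$ without Section 3.1, and we exhibit an analytic function for which the local-to-global principle fails.

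Let $\psi$ be a $2\pi$-periodic function with $\psi''=\sgn\cos$, and put
\[
w(x)=\tfrac12\big(\psi(x_1+x_2)+\psi(x_1-x_2)\big),\qquad \omega=\partial_1^2w=\partial_2^2w .
\]
The function $\omega$ equals $1$, $0$ and $-1$ on fractions $\frac14$, $\frac12$ and $\frac14$ of a period cell. For $0<c\le\frac54$ consider
\[
F_c(x)=\tfrac38(x_1^2-x_2^2)+c\,w(x),\qquad
\widetilde F_c(x)=\tfrac38(x_1^2-x_2^2)-c\cos x_1\cos x_2 .
\]
The Hessian of $w$ has eigenvalues in $\{-1,1\}$, and that of $-\cos x_1\cos x_2$ has eigenvalues $\cos(x_1\pm x_2)$. Hence both functions belong to $\cH(K_{4c/5})$. For $c\le\frac12$, the rule \eqref{eq:rule} with $t=\frac12$ and $S=\frac58I$ represents this whole class.

Now let $F=u+v$ with $u\in\cH(C_1)$ and $v\in\cH(C_2)$. Then $\partial_2^2u\in[0,\frac12]$ and $\partial_1^2v\in[-\frac12,0]$ almost everywhere. Take a nonnegative $\zeta\in C_c^\infty(\R^2)$ with integral $1$, and let $\zeta_N=N^{-2}\zeta(\cdot/N)$. Integration by parts, after mollification, gives
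\[
\int\partial_1^2u\;\partial_2^2(\zeta_Nw)=\int\partial_2^2u\;\partial_1^2(\zeta_Nw).
\]
Moreover $\partial_i^2(\zeta_Nw)-\zeta_N\omega\to0$ in $L^1$ as $N\to\infty$, for $i=1,2$. Therefore
\[
\int\zeta_N\,\omega\,\partial_1^2F=\int\zeta_N\,\omega\,(\partial_2^2u+\partial_1^2v)+o(1)\le\frac12\int\zeta_N|\omega|+o(1)=\frac14+o(1).
\]
The mean values of $\omega$, $\omega^2$ and $\omega\cos x_1\cos x_2$ are $0$, $\frac12$ and $\frac1\pi$. So the left side tends to $c/2$ for $F=F_c$, and to $c/\pi$ for $F=\widetilde F_c$.

It follows that $F_c\in\cD$ exactly when $c\le\frac12$, which corresponds to $r\le0.4$. For $\pi/4<c<1$, the analytic function $\widetilde F_c$ is locally in $\cD$ by Theorem \ref{th:radii}(iii), but it does not belong to $\cD$.
\end{example}

\section{Conclusion}

We have determined all open convex Hessian conditions that force a function to be a difference of Moreau envelopes in two prescribed metrics. They are the conditions under which the affine rule \eqref{eq:rule} works. With proportional metrics, the model \eqref{eq:dme} produces every function with curvature between $-D_2/\mu$ and $D_1/\lambda$. With nonproportional metrics it produces a meagre part of that class, and no local condition describes this part. Our proof uses the convexity of $K$ and the fact that there are two components. We do not know whether the same rigidity holds for connected nonconvex open sets of Hessians, or for signed sums of three or more envelopes.

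\end{document}
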